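# A Random Thinning Approach for Parallel Hyperparameter Optimization with Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BLiE algorithm of Feng, Luo, Huang and Wang tunes $d$ continuous hyperparameters to simple regret $O(T^{-1/(z+\beta)})$ in $O(\log\log T)$ batches. Here $T$ is the budget, $z$ is the zooming dimension and $\beta$ governs the convergence of training. A real worker, however, sees its own losses and can adapt without communicating. We ask what $P$ such workers can achieve in time $W=T/P$ with $R$ communications. For every fixed $R$ we determine the minimax simple regret up to a constant factor, or up to a logarithmic factor at exceptional parameter values. If the workers communicate only at the end, it is
$$\max\Big\{W^{-1/\beta},\ \max_{k\ge1}(PW^k)^{-1/s_k}\Big\},\qquad s_k=(z+\beta)\sum_{j=0}^{k-1}(1-z/d)^j .$$
Thus independent workers attain the full BLiE rate exactly when $P\lesssim T^{z/\max\{d,z+\beta\}}$. Beyond this threshold, we find the number of communications needed for that rate up to an additive constant. The optimal algorithm runs a randomly thinned copy of BLiE on each worker.

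## 1 Introduction

Hyperparameter optimization (HPO) is expensive, so it is usually spread over many machines. Random search is easy to deploy in this way: one submits independent jobs and collects their results. Adaptive methods can use the budget far better, but they ask the machines to stop and synchronize.

Feng et al. (2023) model continuous HPO as a pure-exploration Lipschitz bandit. Their algorithm BLiE has simple regret $O(T^{-1/(z+\beta)})$. They establish its parallelism by showing that $O(\log\log T)$ batches suffice, with one communication per batch.

A batch is more restrictive than a period without communication. Within a batch no feedback may be used, whereas a worker that is cut off from the others can still zoom in by itself. This leads to our question: *how much communication does adaptive HPO actually need, and what can be done with none until the end?*

The obstacle is load balancing. The promising region may lie entirely in the share of a few workers, and the others cannot learn where help is needed. We propose Thinned BLiE, in which each worker discards cubes at random according to a precomputed schedule, and we show that it handles this obstacle optimally. There are three results.

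- **One communication.** We obtain the minimax regret in closed form (Theorem 1). Polynomially many workers, running the same program with different seeds, match sequential BLiE given their combined budget.
- **Any fixed number of communications.** We determine the whole tradeoff among workers, time, rounds and regret (Theorem 2). The lower bound covers all randomized protocols, with unlimited messages and shared checkpoints.
- **Linear speedup.** For $d>z+\beta$, we find the number of communications needed for the BLiE rate up to an additive constant (Theorem 3). It is bounded whenever each worker can afford $T^{\Omega(1)}$ full-length training runs.

## 2 Related Works

**Multi-Fidelity Optimization and Batched Lipschitz Bandits:** Our loss model and elimination rule are those of Feng et al. (2023). Sen et al. (2018) and Fiegel et al. (2020) study sequential multi-fidelity optimization. The latter prove a lower bound of order $T^{-1/(z+\beta)}$ in a closely related tree model. For cumulative regret, Feng et al. (2022) show that $\Theta(\log\log T)$ batches are necessary and sufficient. Feng (2026) removes the need to know $z$, and Lyu and Huang (2026) add memory constraints. Lower bounds for batches do not apply to workers that adapt between communications.

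**Collaborative Pure Exploration:** The communication model is due to Hillel et al. (2013) and Tao et al. (2019), who treat finitely many stochastic arms. There, one communication gives a speedup of about $\sqrt P$, and near-linear speedup needs $\Omega(\log P/\log\log P)$ communications. Their algorithms also give random subsets of arms to the workers. For continuous arms, the closest work is Chen et al. (2015), who obtain linear speedup under stochastic noise with $O(\log T)$ communications. They average samples of the same arm across workers, which cannot be done with a training run.

**Parallel Tree Search:** Karp and Zhang (1993) balance branch-and-bound by passing subproblems between processors. Sanders (1994) and Fischetti et al. (2014) study static splitting. Following random subsets of children goes back to the tree-size estimators of Knuth (1975) and Purdom (1978). Our lower bound uses the spine construction of Lyons et al. (1995). It also hides information in layers that must be uncovered in order, as in Nemirovski (1994).

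**What is new:** To our knowledge, these are the first tight worker–time–round tradeoffs for Lipschitz optimization with adaptive workers. The main step is to show that one quantity, the value of a chain of scales, governs both the best thinning schedule and the hardest instance.

## 3 Preliminaries: Collaborative Pure Exploration in Lipschitz Bandits

### 3.1 Loss Model and Zooming Dimension

The arm set is $\mathcal X=[0,1]^d$ with the sup norm. Training arm $x$ for $n\in\mathbb N_+$ units gives a deterministic loss $\ell(x,n)$, with limit $\mu(x)$. Fix a minimizer $x^*$ of $\mu$, and write $\Delta_x=\mu(x)-\mu(x^*)$ and $S(t)=\{x:\Delta_x\le t\}$.

A *level-$m$ cube* is a dyadic cube of edge $2^{-m}$. Boundaries are assigned so that these cubes form nested partitions of $\mathcal X$. A level-$m$ cube is *good* if it lies in $S((8L+8)2^{-m})$.

**Assumption 1.** $|\ell(x,n)-\mu(x)|\le n^{-1/\beta}$ for all $x$ and $n$.

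**Assumption 2.** $\mu$ is $L$-Lipschitz.

**Assumption 3.** For every $m\ge0$, at most $C_z2^{zm}$ level-$m$ cubes are good.

These are the conditions of Feng et al. (2023), who write $d_z$ for $z$. Instances satisfying them are *admissible*. The parameters $0<z<d$, $\beta>0$, $L\ge1$ and $C_z$ are fixed and known. For the lower bounds we assume $C_z\ge C_0$, where $C_0$ depends only on $d,z,\beta,L$.

Logarithms are in base 2. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed parameters.

### 3.2 Workers, Time and Rounds

A protocol has $P\ge1$ workers and $R\ge1$ rounds. Within a round, each worker spends budget one unit at a time. Its decisions may depend on a random seed, on all data from earlier rounds, and on its own losses so far. It may start a new run, or resume one of its own runs or any run from an earlier round. Units spent by different workers in the same round do not add up to a longer run.

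A round ends when all workers have stopped, and all data are then pooled. Its duration is the largest budget spent by a worker. The durations must sum to at most $W\ge2$ on every input. After the last pooling, the protocol outputs an arm $\tilde x$. Thus $R=1$ means that results are only collected at the end. We study
$$\mathcal E_R(P,W)=\inf_{\text{protocols}}\ \sup_{\text{admissible instances}}\mathbb E\,\Delta_{\tilde x}.$$

Throughout, we write
$$T=PW,\quad p=\log P,\quad w=\log W,\quad \theta=1-\frac zd,\quad s_k=(z+\beta)\sum_{j=0}^{k-1}\theta^j .$$
The parameters are *generic* if $d\ne s_k$ for all $k\ge1$. For given $d$ and $z$, this excludes only countably many values of $\beta$.

## 4 Algorithm

To *evaluate* a level-$m$ cube is to train its center for $n_m=\lceil2^{\beta m}\rceil$ units. For a collection $\mathcal A$ of evaluated level-$m$ cubes, $\mathrm{Elim}(\mathcal A)$ keeps those whose loss is within $(2L+2)2^{-m}$ of the smallest loss in $\mathcal A$. This is the elimination rule of BLiE.

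Round $r$ handles the levels $l_{r-1}+1,\dots,l_r$, and is skipped if there are none. Its *schedule* is a nonnegative integer function $Q_r$ on these levels, with increments in $\{0,\dots,d\}$.

**Algorithm 1: Thinned BLiE**

1. **Input.** Levels $0=l_0\le\dots\le l_R$, schedules $Q_r$ and time caps $W_r$. Set $\mathcal B=\{\mathcal X\}$.
2. In round $r$, each worker independently sets $\mathcal A^+_{l_{r-1}}=\mathcal B$ and does the following for $m=l_{r-1}+1,\dots,l_r$.
   - If $m=l_{r-1}+1$, keep each child of each cube of $\mathcal A^+_{m-1}$ independently with probability $2^{-Q_r(m)}$.
   - Otherwise, for each cube of $\mathcal A^+_{m-1}$, keep a uniformly random set of exactly $2^{d-Q_r(m)+Q_r(m-1)}$ of its $2^d$ children.
   - Evaluate the collection $\mathcal A_m$ of kept cubes, and set $\mathcal A_m^+=\mathrm{Elim}(\mathcal A_m)$.

   A worker quits the round if it runs out of cubes or would exceed $W_r$.
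3. At the end of round $r$, replace $\mathcal B$ by $\mathrm{Elim}$ of the union of the sets $\mathcal A_{l_r}$ of the workers that finished.
4. **Output** the arm of an evaluated pair $(x,n)$ minimizing $\ell(x,n)+n^{-1/\beta}$, or any arm if there is no such pair.

Most workers may lose the optimal cube, but one survivor per round is enough. The schedule must thin enough for a worker that keeps the optimal cube to finish in time, and little enough for such a worker to exist. Appendix B computes it by a longest-path recursion. To bound the expected regret, we also run shallower copies with geometrically smaller caps in the same rounds. The algorithm uses neither shared randomness nor checkpoints.

## 5 Theoretical Results

We first state the minimax regret for one round and for $R$ rounds. We then determine the communication needed for linear speedup, and compare with BLiE.

### 5.1 Minimax Simple Regret with One Round

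**Theorem 1.** *For generic parameters,*
$$\mathcal E_1(P,W)\asymp\max\Big\{W^{-1/\beta},\ \max_{k\ge1}(PW^k)^{-1/s_k}\Big\}.$$
*For other parameters the same lower bound holds, and the upper bound holds with an extra factor $(\log W)^{1/\beta}$.*

The term $k=1$ is the BLiE rate $T^{-1/(z+\beta)}$. The term $W^{-1/\beta}$ exceeds it exactly when $P>T^{z/(z+\beta)}$, and the term $k=2$ exceeds it exactly when $P>T^{z/d}$. If $P\le T^{z/d}$, then $W\ge T^\theta$, so $PW^k\ge T^{s_k/s_1}$ for every $k$. Hence, for generic parameters, one round gives linear speedup if and only if $P\lesssim T^{z/\max\{d,z+\beta\}}$.

The terms $k\ge2$ have a geometric meaning. A cube of edge $2^{-\theta m}$ contains $2^{zm}$ level-$m$ cubes, which is of the largest order that Assumption 3 allows. So all the work at level $m$ can hide in one cube of level $\theta m$, and only the workers that find this cube can help. That search can in turn hide in one cube of level $\theta^2m$. The $k$-th term comes from $k$ nested searches.

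We deduce Theorem 1 from the general result below.

### 5.2 Minimax Simple Regret with $R$ Rounds

For real $0\le j\le m$, put
$$h(m)=(z+\beta)m-w,\qquad u(j,m)=\min\{d(m-j),\,zm\}.$$
Note that $u(j,m)=zm$ when $j\le\theta m$, and $u(j,m)=d(m-j)$ when $j\ge\theta m$.

**Definition 1.** A *chain* is a nonempty sequence $c=(c_1\le\dots\le c_k)$ of positive reals, and $|c|=k$. With $c_0=0$, its *value* is
$$V(c)=\sum_{i=1}^k\big(u(c_{i-1},c_i)+\beta c_i-w\big).$$
Let $\Phi(b,a)$ be the supremum of $V$ over chains in $[b,a]$. Define
$$b_0=\frac w{z+\beta},\qquad b_r=\max\big\{a\in[b_{r-1},w/\beta]:\ \Phi(b_{r-1},a)\le p\big\}.$$

Informally, $2^{-V(c)}$ bounds the chance that one worker completes nested searches at levels $c_1,\dots,c_k$. Then $b_r$ is the deepest level that the team can reach in $r$ rounds.

**Theorem 2.** *Fix $R\ge1$. For generic parameters, $\mathcal E_R(P,W)\asymp2^{-b_R}$, with constants that may depend on $R$. For other parameters the same lower bound holds, and the upper bound holds with an extra factor $(\log W)^{1/\beta}$.*

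The proof rests on three lemmas, proved in Appendices A, B and C. Their constants do not depend on $R$.

**Lemma 1.** *Let $w/(z+\beta)\le b\le a\le w/\beta$.*

*(a) $\Phi(b,a)$ is attained by a chain with $O(1)$ points. It is continuous and nondecreasing in $a$, and $\Phi(b,b)=h(b)$.*

*(b) Let $Z(b,a)=\{\theta^ja,\ \theta^{-j}b: j=0,1,\dots\}\cap[b,a]$. For generic parameters there is a constant $\sigma\in(0,\beta]$ such that every chain in $[b,a]$ satisfies*
$$V(c)+\sigma\sum_i\mathrm{dist}(c_i,Z(b,a))\le\Phi(b,a).$$

Part (a) shows that $b_r$ is well defined, because $h(b_0)=0$ and, inductively, $h(b_r)\le\Phi(b_{r-1},b_r)\le p$.

**Lemma 2 (upper bound).** *Let $0=a_0\le\dots\le a_R$ and $\gamma_1,\dots,\gamma_R\ge0$. Let $\lambda$ be a function on the integers in $(0,a_R]$ with $\beta m+\lambda(m)\le w$. Suppose that, for each $r$, every chain of integers in $(a_{r-1},a_r]$ satisfies*
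$$V_\lambda(c):=V(c)+\sum_i\lambda(c_i)\le p-\gamma_r .$$
*Then*
$$\mathcal E_R(P,W)\lesssim\Gamma H^{1/\beta}2^{-a_R},\qquad\text{where }\ \Gamma=1+\sum_r2^{-\gamma_r},\quad H=1+\sum_m2^{-\lambda(m)}.$$

For the lower bound, set
$$g=\Big\lceil\frac{4d}{\min\{z,d-z\}}\Big\rceil,\qquad\Lambda=\frac{2(1+z/\beta)}\theta,\qquad A=2d-\log(1-2^{-\beta}).$$

**Lemma 3 (lower bound).** *(a) Let $0=m_0<m_1<\dots<m_J$ be integers with consecutive gaps at least $g$ and with $m_J\le\Lambda m_1$. Cut $(m_1,\dots,m_J)$ into consecutive chains $c^1,\dots,c^R$. If*
$$\sum_{r=1}^R2^{\,p+A|c^r|-V(c^r)}\le\frac14,\tag{1}$$
*then $\mathcal E_R(P,W)\ge2^{-m_J-4}$.*

*(b) For all $P$ and $R$, $\mathcal E_R(P,W)\gtrsim W^{-1/\beta}$.*

**Proof of Theorem 2.** *Upper bound.* Take $\sigma$ from Lemma 1(b), or $\sigma=0$ if the parameters are not generic. We apply Lemma 2 with $a_r=b_r$ and $\gamma_r=0$ for $r\ge1$, and with
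$$\lambda(m)=\begin{cases}-h(m),&m\le b_0,\\ \sigma\,\mathrm{dist}(m,Z(b_{r-1},b_r)),&b_{r-1}<m\le b_r.\end{cases}$$
In the first case $\beta m+\lambda(m)=w-zm$. In the second, $\lambda(m)\le\beta(b_r-m)$. So $\beta m+\lambda(m)\le w$ in both.

A point $c_i\le b_0$ contributes $u(c_{i-1},c_i)-zc_i\le0$ to $V_\lambda$. Deleting all such points does not decrease the contributions of the others. What remains is empty or is a chain in $[b_{r-1},b_r]$, so $V_\lambda\le p$.

Each set $Z(b_{r-1},b_r)$ has $O(1)$ points, since $b_r/b_{r-1}\le1+z/\beta$. Summing geometric series gives $H=O(R)$ when $\sigma>0$. When $\sigma=0$ we have $H=O(w)$. Lemma 2 gives the claim.

*Lower bound.* If $b_R=w/\beta$, or if $w$ is bounded in terms of $R$, use Lemma 3(b). Otherwise every $b_r$ is below $w/\beta$. By Lemma 1(a), each interval $[b_{r-1},b_r]$ then contains a chain of value $p$ with $O(1)$ points.

Concatenate these chains as $y_1\le\dots\le y_J$, where $J=O(R)$, and set
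$$m_j=\lceil y_j\rceil+t+(g+1)j,\qquad t=\lceil(A+\log 4R)/\beta\rceil .$$
Then $m_1\ge g$, and $m_j-m_{j-1}\ge y_j-y_{j-1}+g$ for $j\ge2$. No $u$-term decreases, so the $r$-th shifted chain has value at least $p+\beta t|c^r|$. This gives (1). For large $w$ we also have $m_J\le2w/\beta\le\Lambda m_1$. Since $m_J\le b_R+O(R)$, Lemma 3(a) finishes the proof. ∎

**Proof of Theorem 1.** Let $F(a)=\sum_{j\ge0}\max\{h(\theta^ja),0\}$. This function is convex and nondecreasing, with $F(0)=0$ and $F(m)\ge F(\theta m)+h(m)$. We claim that
$$F(j)+u(j,m)+\beta m-w\le F(m)\qquad(0\le j\le m\le w/\beta).$$
For $j\le\theta m$, the left side is at most $F(\theta m)+h(m)$. On $[\theta m,m]$ it is convex in $j$, and the inequality holds at both endpoints. This proves the claim.

Let $b_0\le a\le w/\beta$. Summing the claim along a chain gives $\Phi(b_0,a)\le F(a)$. The chain formed by the points $\theta^ja\ge b_0$ attains equality. Therefore
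$$\Phi(b_0,a)=\max_{k\ge1}(s_ka-kw),\qquad b_1=\min\Big\{\frac w\beta,\ \min_{k\ge1}\frac{p+kw}{s_k}\Big\}.$$
Now apply Theorem 2 with $R=1$. ∎

### 5.3 Optimal Communication Bound for Linear Speedup

Training one arm to accuracy $T^{-1/(z+\beta)}$ takes $T^{\beta/(z+\beta)}$ units. The number of such runs that one worker can afford is
$$K=\frac{W}{T^{\beta/(z+\beta)}}=\frac{T^{z/(z+\beta)}}P .$$
By Lemma 3(b), linear speedup requires $K\gtrsim1$. By Theorem 1, one round is then enough if $d<z+\beta$, and enough up to a logarithmic factor if $d=z+\beta$. The next theorem settles the remaining case. It does not need genericity.

**Theorem 3.** *Let $d>z+\beta$ and $K\ge1$, and put*
$$R^*=\frac{\log\log T-\log\log(2K)}{\log\frac{d+\beta}{d-z-\beta}} .$$

*(a) There is an $R\le R^*+O(1)$ with $\mathcal E_R(P,W)\lesssim T^{-1/(z+\beta)}$.*

*(b) For every $M\ge1$ there is a constant $C_M$ such that $\mathcal E_R(P,W)>MT^{-1/(z+\beta)}$ whenever $1\le R\le R^*-C_M$.*

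**Proof.** Write
$$a=\frac{\log T}{z+\beta},\quad\kappa=\log K=w-\beta a,\quad\zeta=d-z-\beta,\quad\eta=\frac\zeta{d+\beta},\quad\nu=z+2\beta .$$
Then $h(a)=p$, $\ d+\beta-\zeta=\nu$ and $\eta^{-R^*}=(\log T)/(\kappa+1)$. For all $x$ and $y$,
$$h(a-x)+d(x-y)+\beta(a-y)-w=p+\zeta x-(d+\beta)y-\kappa.\tag{2}$$

(a) Define the increasing sequence
$$\delta_i=\frac{\kappa+1}\nu(\eta^{-i}-1)+i+\frac{\zeta+1}\nu .$$
It satisfies $\delta_i\ge i$ and $\zeta\delta_{i+1}-(d+\beta)\delta_i=\kappa-\nu i$. Let $R$ be the least positive integer with $\delta_R\ge a$. Since $1+\nu a/(\kappa+1)\le4(\log T)/(\kappa+1)$, we have $R\le R^*+O(1)$.

Put $a_r=\max\{0,a-\delta_{R-r}\}$. An integer in $(a_{r-1},a_r]$, with $r=R-i$, has the form $m=a-x$ with $\delta_i\le x<\delta_{i+1}$. Set
$$\lambda(m)=\min\{\beta,\zeta\}\cdot\big(i+\min\{x-\delta_i,\ \delta_{i+1}-x\}\big).$$
Then $\lambda(m)\le\beta x$, so $\beta m+\lambda(m)\le w$.

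A one-point chain in this round has $V_\lambda\le p-zx\le p-zi$. Consider a longer chain, with first point $a-x$ and last point $a-y$. Its $u$-terms after the first sum to at most $d(x-y)$, and each interior point $m$ has $\beta m-w+\lambda(m)\le0$. By (2),
$$\begin{aligned}V_\lambda&\le p+\zeta x-(d+\beta)y-\kappa+2\beta i+\zeta(\delta_{i+1}-x)+\beta(y-\delta_i)\\&\le p+\zeta\delta_{i+1}-(d+\beta)\delta_i-\kappa+2\beta i\;=\;p-zi .\end{aligned}$$
So Lemma 2 applies with $\gamma_{R-i}=zi$. Both $\Gamma$ and $H$ are $O(1)$ by geometric summation, and $a_R\ge a-O(1)$. This proves (a).

(b) Let $t=5+\log M$. For a constant $B$ to be chosen, now define
$$\delta_i=B(\kappa+1)(\eta^{-i}-1)-i/\nu+t .$$
Then $\zeta\delta_{i+1}-(d+\beta)\delta_i=\nu B(\kappa+1)+i-\zeta/\nu-\nu t$. Choose $B$, depending on $M$, so large that for all $i\ge0$ and $\kappa\ge0$,
$$\delta_{i+1}-\delta_i\ge2g+1,\qquad\zeta(\delta_{i+1}-g)-(d+\beta)(\delta_i+1)-\kappa\ge i+2A+3.\tag{3}$$
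If $R\le R^*-C_M$ and $C_M$ is large enough, then
$$\delta_R\le(B+t)\eta^{C_M}\log T\le(1-\theta)a .$$

For $0\le i<R$, take the two-point chain
$$c^{R-i}=\big(\lfloor a-\delta_{i+1}\rfloor+g,\ \lfloor a-\delta_i\rfloor\big).$$
All these points lie in $[\theta a,a]$, the first is at least $g$, and consecutive gaps are at least $g$. In particular $m_J\le\Lambda m_1$, and each chain $(a-x,a-y)$ has value exactly (2). By (3), $V(c^{R-i})\ge p+i+2A+3$, so (1) holds. Lemma 3(a) gives
$$\mathcal E_R(P,W)\ge2^{t-4-a}=2MT^{-1/(z+\beta)}.\qquad∎$$

### 5.4 Comparison with BLiE

Take $d=8$, $z=8/3$ and $\beta=2$, the parameters of a toy example in Feng et al. (2023). They are generic, and the BLiE rate is $T^{-3/14}$. Uniform search uses one communication and has worst-case regret $\Omega(T^{-1/10})$, by their Theorem 3.

With the same single communication, Thinned BLiE attains $T^{-3/14}$ on up to $T^{1/3}$ workers. For each fixed $\varepsilon>0$, a constant number of communications suffices up to $T^{4/7-\varepsilon}$ workers. At the limit $P=T^{4/7}$, the optimal number is $(\log\log T)/\log3+O(1)$, about $0.63\log\log T$. The batch bound proved for BLiE is about $3.03\log\log T$.

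## 6 Conclusion

Counting batches can greatly overstate the communication that Lipschitz HPO needs. Random thinning attains the optimal tradeoff, and it needs no intermediate communication for polynomially many workers.

Three points remain open. At non-generic parameters, Theorems 1 and 2 leave a factor $(\log W)^{1/\beta}$. The algorithm uses the problem parameters, and we have not studied adaptation to them. Finally, our rounds are synchronous, and the tradeoff may change if one worker can interrupt the others.

## References

- C. Chen, S. Liu, Z. Zhang, W.-J. Li (2015). A parallel algorithm for $\mathcal X$-armed bandits. arXiv:1510.07471.
- Y. Feng (2026). Dimension-adaptive batched Lipschitz narrowing without knowing the zooming dimension. arXiv:2609.05214.
- Y. Feng, Z. Huang, T. Wang (2022). Lipschitz bandits with batched feedback. NeurIPS.
- Y. Feng, W. Luo, Y. Huang, T. Wang (2023). A Lipschitz bandits approach for continuous hyperparameter optimization. arXiv:2302.01539.
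- C. Fiegel, V. Gabillon, M. Valko (2020). Adaptive multi-fidelity optimization with fast learning rates. AISTATS; arXiv:2604.16239.
- M. Fischetti, M. Monaci, D. Salvagnin (2014). Self-splitting of workload in parallel computation. CPAIOR.
- E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh (2013). Distributed exploration in multi-armed bandits. NeurIPS.
- R. Karp, Y. Zhang (1993). Randomized parallel algorithms for backtrack search and branch-and-bound computation. J. ACM.
- D. Knuth (1975). Estimating the efficiency of backtrack programs. Math. Comp.
- R. Lyons, R. Pemantle, Y. Peres (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Ann. Probab.
- Z. Lyu, Z. Huang (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.
- A. Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. J. Complexity.
- P. Purdom (1978). Tree size by partial backtracking. SIAM J. Comput.
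- P. Sanders (1994). Randomized static load balancing for tree-shaped computations. Universität Karlsruhe.
- R. Sen, K. Kandasamy, S. Shakkottai (2018). Multi-fidelity black-box optimization with hierarchical partitions. ICML.
- C. Tao, Q. Zhang, Y. Zhou (2019). Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. FOCS.

## A Proof of Lemma 1

(a) Suppose that $1<i<k$ and $c_{i-1}\ge\theta c_{i+1}$. Then
$$u(c_{i-1},c_{i+1})=d(c_{i+1}-c_{i-1})\ge u(c_{i-1},c_i)+u(c_i,c_{i+1}).$$
Since $\beta c_i\le w$, deleting $c_i$ does not decrease $V$. After all such deletions, $c_{i+1}>c_{i-1}/\theta$ for every interior $i$. As $a/b\le1+z/\beta$, only $O(1)$ points remain.

Writing $c_i=b+(a-b)y_i$, we see that $\Phi(b,a)$ is the maximum of a jointly continuous function of $(a,y)$ over a fixed compact set of sequences $y$. This gives attainment and continuity. Monotonicity is clear. A chain of $k$ copies of $b$ has value $h(b)+(k-1)(\beta b-w)$, so $\Phi(b,b)=h(b)$.

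(b) Let $\nu_0=\min\{\beta,\inf_n|s_n-d|\}$. This is positive, by genericity and because $s_n\to d(z+\beta)/z>d$. Set $\sigma=\nu_0(1-\theta)/2$ and $Z=Z(b,a)$.

Fix $k$. Among chains in $[b,a]$ with at most $k$ points, choose a maximizer of $V(c)+\sigma\sum_i\mathrm{dist}(c_i,Z)$ with the fewest points. It suffices to show that all its points lie in $Z$.

The chain has no repeated point. Indeed, a repetition of $y$ contributes at most $\beta y-w+\sigma(a-y)\le0$ and could be deleted.

Cut the chain into maximal blocks of consecutive points linked by $c_{i-1}=\theta c_i$. Suppose that a block $\theta^{n-1}v,\dots,\theta v,v$ contains neither $a$ nor $b$. Multiply this block by $1+t$. For small $|t|$, the result is still a chain in $[b,a]$.

By maximality of the block, the $u$-terms joining it to its neighbors are not at their kinks. So $V$ is affine in $t$ near $0$, with slope
$$v\,(s_n+\iota_1d\theta^n-\iota_2d).$$
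Here $\iota_1\in\{0,1\}$ indicates that the term entering the block is on the branch $d(m-j)$. Likewise $\iota_2\in\{0,1\}$ indicates that there is a term leaving the block and that it is on this branch. There are three cases.

- If $\iota_2=0$, the bracket exceeds $\beta$.
- If $\iota_1=\iota_2=1$, it equals $\beta\sum_{j<n}\theta^j\ge\beta$.
- If $\iota_1=0$ and $\iota_2=1$, it equals $s_n-d$.

So the slope has absolute value at least $\nu_0v$. The distance terms change by at most $\sigma|t|v/(1-\theta)=\nu_0|t|v/2$. One sign of $t$ therefore increases the objective, a contradiction. Hence every block contains $a$ or $b$, and so lies in $Z$. ∎

## B Proof of Lemma 2

Let $C_m^*$ be the level-$m$ cube containing $x^*$. Call a collection of level-$m$ cubes *valid* if it contains $C_m^*$ and all its cubes lie in $S((4L+4)2^{-m})$. The collection $\{\mathcal X\}$ is valid, and all children of cubes in a valid collection are good.

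The loss observed for a level-$m$ cube $C$ is within $(L+1)2^{-m}$ of $\mu(x)$ for every $x\in C$. Therefore, as in Feng et al. (2023),
$$C_m^*\in\mathcal A\quad\Longrightarrow\quad\mathrm{Elim}(\mathcal A)\text{ is valid}.\tag{4}$$

We first analyze a single round.

**Lemma 4.** *Let $I=\{l+1,\dots,l'\}$ and $e:I\to(-\infty,0]$. Suppose that every chain in $I$ satisfies*
$$\sum_i\big(u(c_{i-1},c_i)+e(c_i)\big)\le p-\gamma .$$
*Then there is a schedule $Q$ on $I$ such that, with time cap $8(C_z+2^d)\sum_{m\in I}2^{\beta m-e(m)}$, a round started from a valid collection ends with a valid collection with probability at least $1-\exp(-2^{\gamma-1})$.*

**Proof.** *The schedule.* Let $q(m)$ be the maximum of $0$ and of the displayed sum over strictly increasing chains in $I\cap[1,m]$. The function $q$ is nondecreasing, with $q(0)=0$. For $m\in I$ and $j\in I\cup\{0\}$ with $j\le m$,
$$q(m)\ge q(j)+u(j,m)+e(m).\tag{5}$$
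For $j<m$, this follows by appending $m$ to a maximizing, possibly empty, chain, since $u(\cdot,m)$ is nonincreasing. For $j=m$, it follows from $e\le0$.

To limit the increments, set $\bar q(0)=0$ and, for $m\in I$,
$$\bar q(m)=\max_{i\in I,\ i\ge m}\big(q(i)-d(i-m)\big).$$
Then $\bar q\ge q$ and $\bar q(l')=q(l')$. Within $I$ we have $\bar q(m-1)=\max\{q(m-1),\bar q(m)-d\}$, so the increments lie in $[0,d]$.

The function $\bar q$ also satisfies (5). This is clear for $j=0$. For $j\in I$, write $\bar q(j)=q(i)-d(i-j)$ with $i\ge j$. If $i>m$, then $\bar q(m)\ge\bar q(j)+d(m-j)$, which suffices. If $i\le m$, then
$$\bar q(m)\ge q(i)+u(i,m)+e(m)\ge\bar q(j)+u(j,m)+e(m),$$
because $u(j,m)\le d(i-j)+u(i,m)$.

Thus $Q=\lfloor\bar q\rfloor$ is a schedule, and for the same pairs $(j,m)$,
$$u(j,m)-Q(m)+Q(j)\le1-e(m).\tag{6}$$
Moreover, either $Q\equiv0$ or $Q(l')\le p-\gamma$.

*One worker.* Ignore the cap for now, and draw the worker's random choices for all cubes in advance. Call a cube *retained* if it and all its ancestors with levels in $I$ are selected by these choices. Let $G$ be the event that $C^*_{l'}$ is retained, so $\mathbb P(G)=2^{-Q(l')}$. On $G$, induction with (4) shows that each $\mathcal A_m$ contains $C_m^*$ and consists of good retained cubes.

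Fix $m\in I$ and let $j=\max\{l+1,\lfloor\theta m\rfloor\}$. We count the good retained level-$m$ cubes, conditionally on $G$.

- Inside $C_j^*$, exactly $2^{d(m-j)-Q(m)+Q(j)}$ cubes are retained. Here $d(m-j)\le u(j,m)+d$.
- Suppose $j>l+1$. For a cube outside $C_j^*$, the choices of children made at its ancestors of levels $j,\dots,m-1$ are independent of $G$. So good cubes outside $C_j^*$ contribute at most $C_z2^{zm-Q(m)+Q(j)}$ in expectation. Here $zm=u(j,m)$.
- Suppose $j=l+1$. For a cube outside $C_j^*$, the initial coin of its level-$j$ ancestor is also independent of $G$. The contribution is at most $C_z2^{zm-Q(m)}$, and $zm=u(0,m)$.

By (6), $\mathbb E[|\mathcal A_m|\mid G]\le(C_z+2^d)2^{1-e(m)}$. Since $n_m\le2^{\beta m+1}$, the conditional expected time is at most half the cap.

*All workers.* By Markov's inequality, a worker finishes with $C^*_{l'}\in\mathcal A_{l'}$ with probability at least $2^{-Q(l')-1}$. If $Q\equiv0$, its run is deterministic and it surely does so. Otherwise, all $P$ workers fail with probability at most
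$$\exp(-P2^{-Q(l')-1})\le\exp(-2^{\gamma-1}).$$
If one worker succeeds, the new collection $\mathcal B$ is valid by (4). ∎

**Proof of Lemma 2.** For an integer $t\ge0$, define *copy $t$* of Algorithm 1 by
$$l_r=\max\{0,\lfloor a_r\rfloor-t\},\qquad e(m)=\beta(m+t)-w+\lambda(m+t)\le0,$$
with the schedules and caps of Lemma 4.

Adding $t$ to a chain in $\{l_{r-1}+1,\dots,l_r\}$ gives a chain in $(a_{r-1},a_r]$. This raises the first $u$-term by $zt$ and lowers no other. So Lemma 4 applies in round $r$ with $\gamma=\gamma_r+zt$. The caps of copy $t$ sum to $O(H2^{-\beta t}W)$. Its failure probability is at most
$$\sum_r\exp(-2^{\gamma_r+zt-1})\lesssim\Gamma4^{-t},$$
where we used $\exp(-y)\lesssim y^{-\max\{1,2/z\}}$.

Choose an integer $t_0\ge0$ with $2^{t_0}\lesssim H^{1/\beta}$ such that the caps of all copies $t\ge t_0$ sum to at most $W$. Run the copies $t_0\le t<\lfloor a_R\rfloor$ in the same $R$ rounds, and apply the output rule to all their evaluations.

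If copy $t$ succeeds, then $C^*_{l_R}$ has been evaluated. By Assumption 1 and the output rule,
$$\Delta_{\tilde x}\le(L+2)2^{-l_R}\le2(L+2)2^{t-a_R}.$$
For $t\ge\lfloor a_R\rfloor$ the final bound always holds, since $\Delta_{\tilde x}\le L$. Hence
$$\mathbb P\big(\Delta_{\tilde x}>2(L+2)2^{t-a_R}\big)\lesssim\Gamma4^{-t}\qquad\text{for all }t\ge t_0 .$$
Summing over these dyadic scales gives $\mathbb E\Delta_{\tilde x}\lesssim\Gamma2^{t_0-a_R}$. ∎

## C Proof of Lemma 3

We plant a random path in a tree of nested cubes and surround it with random decoys. The nesting limits how far one worker can advance alone. The decoys keep the path hidden after data are pooled.

### C.1 The instances

For $1\le j\le J$, let
$$u_j=u(m_{j-1},m_j),\qquad k_j=\max\{m_{j-1}+2,\lceil\theta m_j\rceil\},\qquad D_j=2^{d(m_j-k_j)} .$$
Then $k_j\le m_j$ and $2^{u_j-2d}\le D_j\le2^{u_j}$. Since $u_j\ge zg\ge4d$, we have $D_j\ge4$.

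The root, of generation $0$, is $\mathcal X$. Nodes of generation $j$ are level-$m_j$ cubes, defined as follows. In each node of generation $j-1$, fix a level-$k_j$ cube inside the concentric cube of half the edge, and call it the node's *core*. The children of the node are the $D_j$ level-$m_j$ cubes in its core. The core of a generation-$J$ node is its center.

Put $\rho_j=2^{-m_j-2}$. Any point at distance less than $\rho_j$ from the core of a generation-$j$ node lies in that node.

Set $o_0=1$ and $\pi_J=0$. For $1\le j<J$, set
$$o_j=2^{zm_{j+1}}/D_{j+1},\qquad\pi_j=o_j/(o_{j-1}D_j).$$
Since $u_1=zm_1$, we have
$$2^{zm_j-2d}\le o_{j-1}D_j\le2^{zm_j}\qquad(1\le j\le J).\tag{7}$$
For $1\le j<J$, the choice of $g$ gives
$$\log o_j\le2d+zm_j-\min\{zm_j,\ (d-z)(m_{j+1}-m_j)\}\le zm_j-2d .$$
Thus $\pi_j\le1$.

Let $\omega$ be a random marking in which the root is marked and each generation-$j$ node is marked independently with probability $\pi_j$. Independently, let $v_1,\dots,v_J$ be a uniformly random path down from the root.

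For $0\le i\le J$, we define an instance $\mathcal I_i$. Start from $\omega$ and also mark $v_1,\dots,v_i$. Call a node *open* if it and all its ancestors are marked. Let $Y_j$ be the closure of the union of the cores of the open generation-$j$ nodes. With $\mathrm{dist}(x,\emptyset)=\infty$, set
$$f_j(x)=\min\{\rho_j,\mathrm{dist}(x,Y_j)\},\qquad\mu=\sum_{j=0}^Jf_j,$$
$$\ell(x,n)=\sum_{j:\,2^{\beta m_j}<n}f_j(x)+\sum_{j:\,2^{\beta m_j}\ge n}\rho_j .$$

The protocol faces $\mathcal I_J$. On this instance $\min\mu=0$, and $\mu\ge\rho_J$ outside $v_J$. The other instances serve only for comparison. Between $\mathcal I_{j-1}$ and $\mathcal I_J$, only $v_j$ and its descendants can change status. Hence
$$\mathcal I_{j-1}\text{ and }\mathcal I_J\text{ agree at }(x,n)\text{ unless }x\in v_j\text{ and }n>2^{\beta m_j}.\tag{8}$$

### C.2 The instance $\mathcal I_J$ is admissible with probability at least $3/4$

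*Assumption 1.* The error $|\ell(x,n)-\mu(x)|$ is at most the sum of those $\rho_j$ with $2^{-m_j}\le n^{-1/\beta}$. This sum is at most $n^{-1/\beta}/2$.

*Assumption 2.* Each $f_j$ is $1$-Lipschitz, and its gradient vanishes almost everywhere outside $U_j=\{0<f_j<\rho_j\}$. For $j'>j$ we have $U_{j'}\subseteq Y_j$, so the sets $U_j$ are disjoint. Thus $\|\nabla\mu\|_1\le1$ almost everywhere, and $\mu$ is $1$-Lipschitz.

*Assumption 3.* In this paragraph and the next, constants depend only on $d,z,\beta$. Let $N_j$ be the number of open generation-$j$ nodes. Given $N_0,\dots,N_{j-1}$, it is distributed as $1+\mathrm{Bin}(N_{j-1}D_j-1,\pi_j)$. So $(N_j/o_j)_{j<J}$ is a nonnegative submartingale, whose final mean is at most
$$1+\sum_{j=1}^{J-1}\frac1{o_j}\le1+\sum_{j=2}^J2^{u_j-zm_j}.$$
This is $O(1)$. The terms with $u_j\le zm_j/2$ sum to at most $\sum_{m\ge1}2^{-zm/2}$. Every other term is at most $1$ and has $m_{j-1}<(1-\frac z{2d})m_j$. There are $O(1)$ of those, because $m_J\le\Lambda m_1$.

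By Doob's inequality and (7), with probability at least $3/4$,
$$N_j\le N_{j-1}D_j\lesssim2^{zm_j}\qquad\text{for all }1\le j\le J.$$
Assume this event. If $\rho_{j+1}\le t<\rho_j$ with $0\le j<J$, then $S(t)$ lies within distance $t$ of $Y_j$. Therefore
$$\mathrm{vol}\,S(t)\le N_j(2^{-k_{j+1}}+2t)^d\lesssim N_jD_{j+1}2^{-dm_{j+1}}+N_jt^d\lesssim t^{d-z}.$$
For $t<\rho_J$ the volume is at most $(2t)^d$, and for $t\ge1/4$ it is at most $1$. So $\mathrm{vol}\,S(t)\lesssim t^{d-z}$ for all $t>0$.

Comparing volumes, at most $C_02^{zm}$ level-$m$ cubes are good, for some $C_0=C_0(d,z,\beta,L)$. This is the constant of Section 3.1.

### C.3 Each round is stopped by its chain

Fix the random seed, so that the protocol is deterministic. Let $\tau_j=(1-2^{-\beta})2^{\beta m_j}$. Then
$$\tau_1+\dots+\tau_j\le2^{\beta m_j}.\tag{9}$$
A worker *visits* a generation-$j$ node in a round if, in that round, it spends more than $\tau_j$ units on a single arm of the node. It visits at most $W/\tau_j$ such nodes per round. For $j\ge2$, a visit to $v_j$ is also a visit to $v_{j-1}$.

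Let $J_r$ be the index of the last point of $c^r$, with $J_0=0$. Let $F_r$ be the event that, for every $1\le s\le r$, no worker visits $v_{J_s}$ in round $s$. Fix a round $r$ and a worker, and write $i=J_{r-1}$. For $i<j\le J_r$, let $E_j$ be the event that $F_{r-1}$ holds and this worker visits $v_j$ in round $r$.

**Claim.** *$E_j$ occurs in the execution on $\mathcal I_J$ if and only if it occurs in the execution on $\mathcal I_{j-1}$.*

Suppose that $F_{r-1}$ holds in one of the two executions. In that execution, each round $s<r$ extends the longest run on any arm of $v_j\subseteq v_{J_s}$ by at most $\tau_{J_s}$. By (8) and (9), the two executions coincide through round $r-1$. In round $r$, until it visits $v_j$, our worker adds at most $\tau_j$ units to any such run. By (8) and (9) again, it makes the same decisions in both executions, up to and including the decision that completes a visit. This proves the claim.

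In particular, $E_j$ is determined by $(\omega,v_1,\dots,v_j)$.

*Later points of the chain.* Let $j>i+1$ and condition on $(\omega,v_1,\dots,v_{j-1})$. This determines $E_{j-1}$ and the execution on $\mathcal I_{j-1}$, while $v_j$ is still uniform among $D_j$ nodes. Since $E_j\subseteq E_{j-1}$,
$$\mathbb P(E_j)\le\mathbb P(E_{j-1})\frac W{\tau_jD_j}\le\mathbb P(E_{j-1})\,2^{A+w-\beta m_j-u_j}.\tag{10}$$

*The first point of the chain.* Let $\xi$ be the marking of $\mathcal I_i$. Given $v_i=v$, it has the law of $\omega$ conditioned on $v$ being open. That event has probability $\pi_1\cdots\pi_i$, and $\prod_{j=1}^i\pi_jD_j=o_i$. So for every marking $y$ and every generation-$(i+1)$ node $v'$,
$$\mathbb P(\xi=y,\ v_{i+1}=v')\le\frac{\mathbb P(\omega=y)}{o_iD_{i+1}} .$$
The execution on $\mathcal I_i$ is determined by $\xi$. Sum over the nodes $v'$ that our worker visits in round $r$ of that execution, and then over $y$. The claim and (7) give
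$$\mathbb P(E_{i+1})\le\frac W{\tau_{i+1}o_iD_{i+1}}\le2^{A+w-\beta m_{i+1}-zm_{i+1}}.\tag{11}$$

Combining (10) and (11) yields $\mathbb P(E_{J_r})\le2^{A|c^r|-V(c^r)}$. A union bound over workers and rounds, together with (1), shows that $\mathbb P(F_R)\ge3/4$.

### C.4 Conclusion of the proof

(a) On $F_R$, inequality (9) shows that no arm of $v_J$ is trained beyond $2^{\beta m_J}$ units. By (8), the output is then the same as on $\mathcal I_{J-1}$. The output on $\mathcal I_{J-1}$ is determined by $(\omega,v_1,\dots,v_{J-1})$, so it lies in $v_J$ with probability at most $1/D_J\le1/4$.

Hence, with probability at least $1/4$, the instance $\mathcal I_J$ is admissible and $\Delta_{\tilde x}\ge\rho_J$. Averaging over the seed, some admissible instance has expected regret at least $\rho_J/4=2^{-m_J-4}$.

(b) Use the same construction with $J=1$ and $m_1=\max\{g,\lceil w/\beta\rceil\}$. Whatever $P$ and $R$ are, no run is longer than $W\le2^{\beta m_1}$. So the outputs on $\mathcal I_0$ and $\mathcal I_1$ always coincide. The argument of (a) then gives $\mathcal E_R(P,W)\ge2^{-m_1-4}\gtrsim W^{-1/\beta}$. ∎
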